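\documentclass[12pt]{article}
\usepackage{amssymb, amsmath, bbm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newenvironment{pf}[1][proof]{\par\medskip\noindent\emph{#1:}\ }{\hfill$\Box$\par\medskip}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Pow}{\operatorname{Pow}}

\begin{document}

\begin{center}
{\LARGE\bf The Asymptotic Power Cost of Protecting a Two-Group Test Against Informative Sampling}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large\bf Abstract}
\end{center}
Survey weights protect a test against an informative sample design. When the design happens to be non-informative, the usual weighted tests pay for this protection by dividing the sample size by Kish's design effect $d$. We determine how much of this loss is unavoidable when two groups are compared over a growing number $K$ of cells of comparable probability. Tests must keep their level under all stratified, with-replacement cluster designs with bounded cluster sizes and weights and at least two clusters per stratum. Suppose that $d=o(K)$, that $K\log K$ is at most of the order of the effective sample size, and that a regularity condition on the weights and group sizes holds. Then the asymptotic minimax cost in sample size, for Euclidean separation, is exactly $d/\sqrt{2d-1}$. We construct a test that attains this factor and prove that no valid test does better. The design effect may diverge, in which case the test improves the order of the sample size required by the fully weighted statistic. For bounded $d$ we also show that the cost is $d$ against one known direction. In unstratified samples it is $1$ against an unknown member of a growing family of orthogonal directions.

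\section{Introduction}

A permutation test of group differences can fail on survey data, because selection may create an association that is absent from the population. The standard remedy is to weight every observation, as in the chi-square tests of \citet{rao81} and the rank tests of \citet{lumley13}. \citet{toth17} followed this route in building a pseudo-permutation test from weighted residuals. He found that his test gives up power even when the design is not informative about the variable of interest. He left open whether an estimated design effect could be used to recover some of it.

The usual measure of the loss due to weighting is the design effect $d$ of \citet{kish65}: a weighted analysis needs $d$ times as many observations as an unweighted one. The loss can be reduced by first testing whether the weights matter \citep{dumouchel83} or by modeling them \citep{beaumont08}. Validity then depends on the preliminary test or on the model. To our knowledge, the loss that is forced by validity itself has not been determined.

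In this article we determine it for three kinds of alternative. A test is required to hold its level under every design in a large class, informative or not. Its power is measured when the design is non-informative. Its \emph{cost} is the factor by which its sample must be enlarged to match the best test that offers no protection. Under the conditions of Theorem \ref{thm:main} and Proposition \ref{prop:other}, the smallest asymptotic costs are as follows.
\begin{center}
\begin{tabular}{|l|c|}
\hline
\textbf{Difference between the groups} & \textbf{Cost}\\ \hline\hline
One known direction ($d$ bounded) & $d$\\ \hline
Unknown pattern over $K\to\infty$ comparable cells ($d=o(K)$) & $d/\sqrt{2d-1}$\\ \hline
One of many orthogonal directions ($d$ bounded, one stratum) & $1$\\ \hline
\end{tabular}
\end{center}
The second line, which is the setting of the chi-square test, is the main result. At $d=2$, protection requires 15\% more data, where full weighting requires 100\% more. When $d$ grows, the sample size needed to detect a chi-square distance $\epsilon^2$ is of order $(d+\sqrt{Kd})/\epsilon^2$, against $d\sqrt K/\epsilon^2$ for the fully weighted statistic. The reason is that a quadratic statistic is a sum of products, and only one factor in each product must be weighted for the null mean to vanish.

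Several ideas come from other problems. Tests with many weak instruments also combine a vector whose null mean is zero with a vector whose mean is a nuisance \citep{moreira03, andrews07}. Our statistic has the form of the linear combinations studied by \citet{lim22}, whose optimality results concern tests built from given quadratic forms. Trade-offs between a large and a small sample, with the same shape as our rate, are known up to constants for other iid testing problems \citep{bhattacharya15, gerber22}. \citet{garg23} use two draws per stratum to remove the bias of a quadratic statistic. Our lower bound uses random sign priors \citep{ingster03} and a second moment argument in the style of \citet{janson95}. The contributions here are the sharp bound over all design-valid tests, including unbounded $d$, and a test that attains it while holding its level uniformly over informative designs.

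Section \ref{sec:main} sets up the problem, defines the test and proves the main result. Section \ref{sec:other} treats the other two kinds of alternative. Section \ref{sec:compare} compares the test with full weighting, also at informative alternatives. Section \ref{sec:disc} discusses the limits of the results.

\section{Tests for Group Differences}\label{sec:main}

Each sampled unit $u$ has a group label $g_u\in\{0,1\}$ and a response $y_u\in\{1,\ldots,K\}$, which may be a binned continuous variable. Fix $\alpha\in(0,1/2)$ and let $z=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

\subsection{A Benchmark for iid Data}\label{sec:iid}

Suppose that a fraction $q$ of $n$ independent units belongs to group 1, and put $N=nq(1-q)$. Let $\pi$ be the pooled vector of cell probabilities and $\theta$ the difference between the two groups' vectors. Permutation tests for large tables use statistics of the form
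$$\sum_{u\ne u'}(g_u-q)(g_{u'}-q)\ind_{\{y_u=y_{u'}\}}$$
\citep{berrett21, kim22}. When $|\theta|=r$ and the cells are small, the mean of this statistic divided by its null standard deviation is approximately
\begin{equation}\label{tau}
\tau=\frac{Nr^2}{\sqrt2\,|\pi|}.
\end{equation}
Our benchmark is the corresponding power $\Phi(\tau-z)$. We confirm in Section \ref{sec:compare} that it cannot be improved. Since $\tau$ is proportional to the sample size, dividing $\tau$ by a factor amounts to dividing the sample size by that factor.

\subsection{Data from a Complex Sample}

The sample consists of $C$ clusters, divided into fixed strata of at least two clusters each. Cluster $i$ supplies records $(y_u,g_u,w_u)$ for at most $B$ units, where $B$ is a known constant. The weights have been divided by a known upper bound, so $0<w_u\le1$. Clusters are independent, and they are identically distributed within a stratum. This is the usual with-replacement model for multistage samples \citep{krewski81}. The dependence among the size, responses, labels and weights of a cluster is arbitrary.

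The population distribution is the one that the weights estimate,
$$P(Y=k,\,G=g)\ \propto\ E\sum_u w_u\ind_{\{y_u=k,\ g_u=g\}}.$$
The null hypothesis is that $Y$ and $G$ are independent under this distribution. A test, possibly randomized, is \emph{design-valid} if it rejects with probability at most $\alpha$ under every law of the above kind that satisfies the null hypothesis.

Call the data without the responses the \emph{skeleton} of the sample. A \emph{score} $a$ is a linear combination of $1,g,w,wg$, with value $a_u$ at unit $u$. It is \emph{weighted} if it involves only $w$ and $wg$, and \emph{bounded} if its coefficients stay bounded as $C\to\infty$. Put $\ip ab=E\sum_u a_ub_u$ and
$$n=\ip11,\qquad W=\ip1w,\qquad q=\ip g1/n,\qquad p=\ip gw/W.$$
The unweighted and weighted group contrasts are
$$f=g-q,\qquad e=w(g-p).$$
They satisfy $\ip1f=\ip1e=0$, $\ip ff=N$ and $\ip ee\le\ip ef=Wp(1-p)$. Define
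\begin{equation}\label{deff}
d=\frac{N\ip ee}{\ip ef^2}\ge1,\qquad D=\frac d{\sqrt{2d-1}}.
\end{equation}
Equivalently, $d=(1-q)d_1+qd_0$. Here $d_g=E(\sum1)\,E(\sum w_u^2)/(E\sum w_u)^2$, with sums over group $g$, is Kish's factor for that group.

Fix the law of the skeleton and a probability vector $\pi$. For a score $a$ and a vector $\theta$ with $\sum_k\theta_k=0$, let $P_{a,\theta}$ be the law under which the responses are independent given the skeleton, with
\begin{equation}\label{model}
P(y_u=k\mid\text{skeleton})=\pi_k+a_u\theta_k.
\end{equation}
We consider only those $\theta$ for which these are probabilities. In the population, the distributions of $Y$ in the two groups then differ by $\theta\ip ae/\ip fe$.

Two choices of $a$ matter. Under $P_{f,\theta}$ the response depends on the skeleton only through the label. These are the \emph{non-informative alternatives}, and the groups differ by $\theta$. Labels and weights may still be clustered and related to each other. For the second choice, put
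\begin{equation}\label{beta}
\beta=\frac{p(1-p)}{\max\{\ip ee/W,\ 1/B\}},\qquad f^\circ=f-\beta e,\qquad h=f-\tfrac12\beta e.
\end{equation}
When $\ip ee\ge W/B$ we have $\beta=\ip ef/\ip ee$ and $\ip{f^\circ}e=0$, so $P_{f^\circ,\theta}$ satisfies the null hypothesis. It describes an informative design in which the group difference has opposite signs among lightly and heavily weighted units.

\subsection{Method and Conditions}

Let $Z_i(a)\in\mathbb R^K$ have coordinates $\sum_{u\in i}a_u\ind_{\{y_u=k\}}$, and let $m(a)=E\sum_iZ_i(a)$. Put $\gamma_{ij}=C'/(C'-1)$ if clusters $i$ and $j$ lie in the same stratum of $C'$ clusters, and $\gamma_{ij}=1$ otherwise. Then
$$Q(a,b)=\sum_{i\ne j}\gamma_{ij}\,Z_i(a)\cdot Z_j(b)$$
is unbiased for $m(a)\cdot m(b)$. The null hypothesis says exactly that $m(e)=0$, so it makes $Q(a,e)$ centered for \emph{every} score $a$. We take $a=h$, for which
$$2\beta\,Q(h,e)=Q(f,f)-Q(f^\circ,f^\circ).$$
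This is the unweighted statistic minus an estimate of its null bias.

Define $\hat q,\hat p,\hat f,\hat e,\hat\beta,\hat h$ by replacing expected sums with observed sums. The estimated design effect enters through $\hat\beta$. Let
$$T=Q(\hat h,\hat e),\qquad
\hat\sigma^2=\sum_{i<j}\big\{Z_i(\hat h)\cdot Z_j(\hat e)+Z_i(\hat e)\cdot Z_j(\hat h)\big\}^2.$$
Under some null laws, $T/\hat\sigma$ is far from standard normal. To cover them we add the margin
$$\hat\Delta=\big\{\hat\delta\,\big(\hat s+|Q(\hat f,\hat f)|\big)\big\}^{1/2}+\sqrt C,$$
where $\hat\delta=1+\max_k\sum_uw_u\ind_{\{y_u=k\}}$ and $\hat s=|\sum_iZ_i(1)|+\sqrt C$. Given a sequence $t=t_C\to\infty$, the test rejects when
\begin{equation}\label{test}
\sum_uw_u\ge t\qquad\text{and}\qquad T>z_C\,\hat\sigma+t\,\hat\Delta.
\end{equation}
If $z_C=\infty$, it never rejects.

All limits are taken as $C\to\infty$, and everything except $B$ and $\alpha$ may vary with $C$. We write $x\lesssim y$ for $x=O(y)$, and $x\asymp y$ when also $y=O(x)$.

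\begin{proposition}\label{prop:valid}
For every sequence $t\to\infty$ there are constants $z_C\to z$, depending only on $C,B,\alpha,t$, such that the test (\ref{test}) is design-valid for all $C$ and $K$.
\end{proposition}

The best power that a design-valid test $\psi$ can guarantee at distance $r$ is
$$\Pow(r)=\sup_{\psi}\ \inf_{|\theta|\ge r}E_{f,\theta}\,\psi .$$
The tests in this supremum may use $r$, $\pi$ and the law of the skeleton.

\begin{theorem}\label{thm:main}
Suppose that $Kr^2\to0$ and that the following conditions hold:
\begin{enumerate}
\item\label{c1} $N\ge C/B$ and $\ip ee\ge W/B$;
\item\label{c2} $1/(BK)\le\pi_k\le B/K$ for every $k$;
\item\label{c3} $K\to\infty$ and $K\log K=O(W)$.
\end{enumerate}
(a) If $d=o(K)$ and $\tau/D\to\mu\in[0,\infty]$, then
$$\Pow(r)\to\Phi(\mu-z).$$
The test (\ref{test}) attains this limit whenever $t^2(\sqrt{d/K}+K/W)\to0$.

\noindent
(b) Whether or not $d=o(K)$, we have $\Pow(r)\to1$ if $nKr^2/(d+\sqrt{Kd})\to\infty$, and $\Pow(r)\to\alpha$ if this ratio tends to $0$.
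\end{theorem}

Condition \ref{c1} says that both groups are well represented and that the bound on the weights is of the right order. It allows $d\to\infty$, for example when a small fraction of the sample represents half of the population. It implies
\begin{equation}\label{orders}
n\asymp N\asymp C,\qquad \ip ee\asymp\ip ef\asymp W,\qquad d\asymp C/W,
\end{equation}
so $W$ is of the order of Kish's effective sample size. Condition \ref{c2} makes the cells comparable and gives $|\pi|^2\asymp1/K$. The test does not use $\pi$. Condition \ref{c3} asks for an effective count of order at least $\log K$ per cell. These conditions describe the alternatives only, and Proposition \ref{prop:valid} needs none of them.

\subsection{Level of the Test}

Write $\tilde Z_i=Z_i-EZ_i$ and $\omega_i=\sum_{u\in i}w_u$. Put
$$\kappa_{ij}=Z_i(h)\cdot Z_j(e)+Z_i(e)\cdot Z_j(h),$$
and let $\tilde\kappa_{ij}$ be the same expression in $\tilde Z$. Both are bounded. Define
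$$T_0=\sum_{i<j}\tilde\kappa_{ij},\qquad \sigma_0^2=\sum_{i<j}E\tilde\kappa_{ij}^2,\qquad \sigma^2=\sum_{i<j}E\kappa_{ij}^2.$$
Then $T_0$ has variance $\sigma_0^2$. Also $\sigma_0\le\sigma$, because $\tilde\kappa_{ij}$ is an orthogonal projection of $\kappa_{ij}$. Finally, let
$$\delta=1+\max_km_k(w),\qquad\lambda=1+\max_km_k(1),\qquad s=|m(1)|+\sqrt C,$$
$$\Delta=\big\{\delta\,(s+|m(f)|^2)\big\}^{1/2}+\sqrt C.$$
Note that $\delta\le\lambda\le s$ and $\lambda\delta+C\le\Delta^2$.

\begin{lemma}\label{lem:expand}
Along any sequence of laws with $W\to\infty$, null or not:
\begin{enumerate}
\item[(i)] $T=m(h)\cdot m(e)+T_0+O_p(\Delta+\sqrt\lambda\,|m(e)|)$;
\item[(ii)] $\hat\sigma=\sigma+O_p(\sqrt C)$ and $\sigma^2\lesssim n\delta$;
\item[(iii)] $\Delta=O_p(\hat\Delta)$, and $\hat\Delta=O_p(\Delta)$ if $\hat\delta=O_p(\delta)$;
\item[(iv)] $T_0/\sigma_0$ is asymptotically standard normal if $\sigma_0^2/(\lambda\delta+C)\to\infty$.
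\end{enumerate}
\end{lemma}

\begin{pf}
Let $M(a)=\sum_iE\,Z_i(a)Z_i(a)^T$. By the Cauchy--Schwarz inequality within clusters, $M(a)\preceq B\diag m(a^2)$. For a bounded score, $M(a)$ is therefore at most a constant times $\diag m(1)$. For a bounded weighted score, it is at most a constant times $\diag m(w)$.

Since $\sum_{j\ne i}\gamma_{ij}EZ_j(b)=m(b)$ for every $i$,
\begin{equation}\label{hoeff}
\begin{split}
Q(a,b)={}&m(a)\cdot m(b)+\sum_i\tilde Z_i(a)\cdot m(b)+\sum_i\tilde Z_i(b)\cdot m(a)\\
&+\sum_{i\ne j}\gamma_{ij}\tilde Z_i(a)\cdot\tilde Z_j(b).
\end{split}
\end{equation}
The three sums are centered. Their variances are at most $\|M(a)\|\,|m(b)|^2$, $\|M(b)\|\,|m(a)|^2$ and $8\tr\{M(a)M(b)\}$, respectively.

(i) For bounded scores, replacing $\gamma_{ij}$ by $1$ in the last sum changes it by $O_p(\sqrt C)$, because $\sum_{i\ne j}(\gamma_{ij}-1)^2\le C$. Since $|m(h)|\lesssim|m(f)|+|m(e)|$, equation (\ref{hoeff}) proves (i) with $Q(h,e)$ in place of $T$.

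It remains to allow for the estimated scores. Chebyshev's inequality gives $\hat q-q=O_p(n^{-1/2})$, and shows that $\hat p-p$ and $\hat\beta-\beta$ are $O_p(W^{-1/2})$. So $\hat f-f$, $\hat e-e$ and $\hat h-h$ are combinations, with $O_p(1)$ coefficients, of the scores
$$x=1/\sqrt n,\qquad x=w/\sqrt W,\qquad x=wg/\sqrt W,$$
and $\hat e-e$ involves only the second. Each has $\tr M(x)\le B$. The first has $|m(x)|^2\le\lambda$, and the other two have $|m(x)|^2\le\delta$. By (\ref{hoeff}), for any nonrandom score $a$,
\begin{equation}\label{small}
Q(x,a)=O_p\big\{(1+|m(x)|)\,(|m(a)|+\|M(a)\|^{1/2})\big\}.
\end{equation}
Apply this to the three terms of
$$T-Q(h,e)=Q(\hat h-h,e)+Q(\hat e-e,h)+Q(\hat h-h,\hat e-e).$$
The total is $O_p(\sqrt\lambda\,|m(e)|+\sqrt\delta\,|m(f)|+\sqrt{\lambda\delta})$, which proves (i).

(ii) Estimating the scores changes $\kappa_{ij}$ by $O_p(W^{-1/2})(\omega_i+\omega_j)$, uniformly in $i,j$. Since $\sum_{i<j}(\omega_i+\omega_j)^2=O_p(CW)$, the triangle inequality gives
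$$\hat\sigma=\Big(\sum_{i<j}\kappa_{ij}^2\Big)^{1/2}+O_p(\sqrt C).$$
Each $\kappa_{ij}^2$ is bounded and is independent of all but $O(C)$ of the others. Their sum thus has mean $\sigma^2$ and variance $O(C\sigma^2)$, so its square root is $\sigma+O_p(\sqrt C)$. Also $\sigma^2\le2\tr\{M(h)M(e)\}\lesssim n\delta$.

(iii) We have $\hat s=s+O_p(\sqrt C)$, and both are at least $\sqrt C$. Hence each is $O_p$ of the other. The weighted count in the cell that maximizes $m_k(w)$ has variance at most $B\delta$. Hence $\delta\le\hat\delta+O_p(\sqrt\delta)$, which gives $\delta=O_p(\hat\delta)$. By (\ref{hoeff}) and (\ref{small}),
$$Q(\hat f,\hat f)=|m(f)|^2+O_p(s+\sqrt s\,|m(f)|).$$
It follows that $|m(f)|^2\le2|Q(\hat f,\hat f)|+O_p(s)$ and $|Q(\hat f,\hat f)|=O_p(s+|m(f)|^2)$. Both claims follow.

(iv) We use Proposition 3.2 of \citet{dejong87}. It applies to terms $\tilde\kappa_{ij}$ that are functions of pairs of independent variables and have conditional mean zero given either variable. It gives asymptotic normality of $T_0/\sigma_0$ when the sums
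$$\sum E\tilde\kappa_{ij}^4,\qquad\sum E\tilde\kappa_{ij}^2\tilde\kappa_{il}^2,\qquad
\sum E\tilde\kappa_{ij}\tilde\kappa_{jl}\tilde\kappa_{ll'}\tilde\kappa_{l'i},$$
taken over distinct indices, are $o(\sigma_0^4)$. The first two are $O(C\sigma_0^2)$ by boundedness.

For the third, let $\Gamma_i$ be the covariance matrix of $(Z_i(h),Z_i(e))\in\mathbb R^{2K}$, and let $\Gamma=\sum_i\Gamma_i$. Let $H$ be the matrix that exchanges the two halves of $\mathbb R^{2K}$. Put $A_{ij}=\Gamma_i^{1/2}H\Gamma_j^{1/2}$ and $A=\Gamma^{1/2}H\Gamma^{1/2}$. All the norms $\|A_{ij}\|_F$ are bounded, and $\|A_{ij}\|_F^2=E\tilde\kappa_{ij}^2$ for $i\ne j$. The summand equals $\tr(A_{ij}A_{jl}A_{ll'}A_{l'i})$. Summing this trace over \emph{all} quadruples gives
$$\tr A^4\le\|A\|^2\tr A^2\le4\|M(h)\|\,\|M(e)\|\sum_{i,j}\|A_{ij}\|_F^2\lesssim\lambda\delta\,(\sigma_0^2+C).$$
Constant quadruples contribute $O(C)$. Any other quadruple with a repeated index has two factors with unequal subscripts. Its trace is at most a constant times the sum of their squared Frobenius norms in absolute value. A given pair occurs in $O(C)$ such quadruples, so they contribute $O(C\sigma_0^2)$. All these bounds are $o(\sigma_0^4)$.
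\end{pf}

\begin{pf}[proof of Proposition \ref{prop:valid}]
Consider (\ref{test}) with a fixed $z'\ge z$ in place of $z_C$, along any sequence of null laws, with any $K$ and any strata. We claim that the upper limit of the rejection probability is at most $1-\Phi(z')$. We may pass to subsequences.

If $W$ is bounded, then $P(\sum w_u\ge t)\to0$ by Markov's inequality. So let $W\to\infty$. Since $m(e)=0$, Lemma \ref{lem:expand} gives $T=T_0+O_p(\Delta)$, $\hat\sigma\ge\sigma_0-O_p(\Delta)$, and $t\hat\Delta/\Delta\to\infty$ in probability. For every constant $c>0$, the rejection probability is therefore at most
$$P(T_0>z'\sigma_0+c\Delta)+o(1).$$
If $\sigma_0/\Delta\to\infty$, the claim follows from part (iv). If $\sigma_0/\Delta$ is bounded, Chebyshev's inequality bounds the probability by $O(c^{-2})$, and we let $c\to\infty$.

Let $z_C$ be the infimum of those $z'\ge z$ for which the test has level $\alpha$ under all null laws with $C$ clusters. The claim shows that $z_C\to z$. Because the inequality for $T$ in (\ref{test}) is strict, monotone convergence gives level $\alpha$ at $z_C$ itself.
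\end{pf}

\subsection{Power of the Test}

Assume Conditions \ref{c1}--\ref{c3}, and define
$$\sigma_*^2=|\pi|^2N\ip ee\Big(1-\frac1{2d}\Big),\qquad
\mu_\theta=\frac{N|\theta|^2}{\sqrt2\,|\pi|D},$$
$$\varepsilon_\theta^2=\frac1{\sqrt K}+\frac KW+\mu_\theta\sqrt{\frac dK}.$$
By (\ref{orders}), $\sigma_*^2\asymp CW/K$ and $|\theta|^2\asymp\mu_\theta\sqrt{d/K}/C$. From $\beta\ip ef=\beta^2\ip ee=N/d$ we obtain $\ip fh=N\{1-1/(2d)\}$, and then
\begin{equation}\label{algebra}
\ip fh\ip fe|\theta|^2=\mu_\theta\sigma_*,\qquad
|\pi|^2\big\{\ip hh\ip ee+\ip he^2\big\}=\sigma_*^2.
\end{equation}

\begin{lemma}\label{lem:power}
Consider any sequence of laws $P_{a,\theta}$ for which $a$ is bounded and the probabilities (\ref{model}) are uniformly $O(1/K)$. Put
$$S=\big\{T-\ip ah\ip ae|\theta|^2\big\}/\sigma_*.$$
Then $S=O_p(1+\varepsilon_\theta)$, $\hat\sigma=O_p(\sigma_*)$ and $\hat\Delta=O_p(\varepsilon_\theta\sigma_*)$. If also $d=o(K)$ and $\mu_\theta$ is bounded, then $S$ is asymptotically standard normal and $\hat\sigma/\sigma_*\to1$ in probability.
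\end{lemma}

\begin{pf}
Here $\delta\asymp W/K$, $\lambda\lesssim C/K$ and $s\lesssim C/\sqrt K$. Bernstein's inequality and a union bound give $\hat\delta=O_p(W/K+\log K)=O_p(\delta)$. For $b\in\{f,e,h\}$ we have $m(b)=\ip ab\theta$, so $|m(f)|\lesssim C|\theta|$ and $|m(e)|\lesssim W|\theta|$. Therefore
$$\Delta^2+\lambda|m(e)|^2\lesssim\frac WK\Big(\frac C{\sqrt K}+C^2|\theta|^2\Big)+C\lesssim\varepsilon_\theta^2\sigma_*^2.$$
Since $n\delta\lesssim\sigma_*^2$, the first three claims follow from Lemma \ref{lem:expand}.

Under the further assumptions, $\varepsilon_\theta\to0$ and $K|\theta|^2\to0$. Let $b,b'\in\{h,e\}$. Conditional independence of the responses gives
$$E\,Z_i(b)Z_i(b')^T=\Big(E\sum_{u\in i}b_ub'_u\Big)\diag\pi+\text{remainder}.$$
The remainder consists of a multiple of $\diag\theta$ and outer products of the probability vectors (\ref{model}). Its Frobenius norm is $O(|\theta|+1/K)=o(K^{-1/2})$, with an extra factor $E\omega_i$ when $b$ or $b'$ is $e$. The same holds with $\tilde Z_i$ in place of $Z_i$.

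Now $E\kappa_{ij}^2$ and $E\tilde\kappa_{ij}^2$ are sums of Frobenius inner products of these matrices, and each product involves $e$. Sum over $i<j$, noting that the omitted terms with $i=j$ total $O(W/K)$. We find that both $\sigma^2$ and $\sigma_0^2$ equal
$$|\pi|^2\big\{\ip hh\ip ee+\ip he^2\big\}+o(CW/K)=\{1+o(1)\}\sigma_*^2.$$
Finally, $(\lambda\delta+C)/\sigma_*^2\lesssim1/K+K/W\to0$, so Lemma \ref{lem:expand}(iv) applies.
\end{pf}

\begin{pf}[proof of attainability in Theorem \ref{thm:main}]
Take any sequence with $|\theta|\ge r$, so that $\mu_\theta\ge\tau/D$. Lemma \ref{lem:power} applies with $a=f$, because $\pi$ is a mixture of the two group distributions with $q$ bounded away from $0$ and $1$. By (\ref{algebra}), $T/\sigma_*=\mu_\theta+S$. In what follows $t=o(W)$, so the first requirement in (\ref{test}) holds with probability tending to one.

For (a), pass to a subsequence with $\mu_\theta\to\mu'\ge\mu$. If $\mu'$ is finite, then $t\varepsilon_\theta\to0$ and the power tends to $\Phi(\mu'-z)$. If $\mu'=\infty$, then $1+t\varepsilon_\theta=o(\mu_\theta)$ and the power tends to one.

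The first hypothesis in (b) is equivalent to $(\tau/D)/(1+\sqrt{d/K})\to\infty$. It implies that $(1+\varepsilon_\theta)/\mu_\theta\to0$ uniformly over $|\theta|\ge r$. The power tends to one if $t$ grows slowly enough.
\end{pf}

\subsection{No Design-Valid Test Does Better}

We compare a mixture of the alternatives $P_{f,\theta}$ with the same mixture of the null laws $P_{f^\circ,\theta}$. When $d$ is large, both mixtures are far from the law with $\theta=0$, so they must be compared directly.

\begin{lemma}\label{lem:second}
Let $P_0$ and $P_1$ be sequences of laws that agree on a $\sigma$-field $\mathcal A$, with likelihood ratio $R=dP_1/dP_0$. Suppose that $E_0(R^2\mid\mathcal A)\le\exp(\mu^2)+o_p(1)$ for some $\mu>0$. Suppose also that some statistic $X$ has the limit law $\mathcal N(0,1)$ under $P_0$ and $\mathcal N(\mu,1)$ under $P_1$. Then $E_0\psi\le\alpha$ implies $\limsup E_1\psi\le\Phi(\mu-z)$.
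\end{lemma}

\begin{pf}
Choose events $\mathcal E\in\mathcal A$, with probability tending to one, such that $E_0(\ind_{\mathcal E}R^2)\le\exp(\mu^2)+o(1)$. Let $\ell(x)=\exp(\mu x-\mu^2/2)$ and $\ell_c=\min(\ell,c)$, and let $\xi$ be standard normal. Expanding the square gives
\begin{align*}
\limsup E_0\{\ind_{\mathcal E}R-\ell_c(X)\}^2
&\le\exp(\mu^2)-2E\ell(\xi)\ell_c(\xi)+E\ell_c(\xi)^2\\
&=E\{\ell(\xi)-\ell_c(\xi)\}^2.
\end{align*}
Call the last quantity $\eta_c^2$. Then $E_1\psi\le E_0\{\psi\ell_c(X)\}+\eta_c+o(1)$. Since $\psi\ell_c\le\ell(z)\psi+\{\ell_c-\ell(z)\}_+$,
$$\limsup E_1\psi\le\ell(z)\alpha+E\{\ell(\xi)-\ell(z)\}_++\eta_c=\Phi(\mu-z)+\eta_c.$$
As $c\to\infty$, $\eta_c\to0$.
\end{pf}

\begin{pf}[proof of the upper bounds on power in Theorem \ref{thm:main}]
Consider (a). Since $\Pow(r)$ is nondecreasing in $r$, we may assume $0<\mu<\infty$.

\emph{The prior.} Choose integers $J\to\infty$ with $J^3d/K\to0$. Partition the cells into blocks $I$ of between $J$ and $2J$ cells. For $k\in I$, put $\nu_k=\pi_k/\sum_{l\in I}\pi_l$. Fix $\eta>0$, and let $\rho^2=(1+\eta)r^2/|\pi|^2$ and $\mu'=(1+\eta)\mu$. Then $\rho^2\asymp\sqrt{dK}/C\to0$. Draw independent fair signs $\zeta_k$ and set
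$$\vartheta(k)=\rho\Big(\zeta_k-\sum_{l\in I}\nu_l\zeta_l\Big),\qquad\theta_k=\pi_k\vartheta(k)\qquad(k\in I).$$
The vector $\theta$ sums to zero on each block, and $|\vartheta(k)|\le2\rho$. The subtracted block mean has variance $O(1/J)$, so $|\theta|/(\rho|\pi|)\to1$ in probability. Hence $\mu_\theta$ is bounded and tends to $\mu'$ in probability, and $|\theta|\ge r$ with probability tending to one.

Let $P_1$ and $P_0$ be the mixtures of $P_{f,\theta}$ and of $P_{f^\circ,\theta}$. Every design-valid test has $E_0\psi\le\alpha$, and its guaranteed power is at most $E_1\psi+o(1)$. Lemma \ref{lem:power} holds along every sequence in the support of the prior. Thus $T/\sigma_*$ has the limit law $\mathcal N(0,1)$ under $P_0$ and $\mathcal N(\mu',1)$ under $P_1$. It remains to bound the second moment.

\emph{Reduction to blocks.} Let $\mathcal A$ record the skeleton and the block in which each response falls. It has the same law under $P_0$ and $P_1$. Given $\mathcal A$, different blocks are independent. Let $\mathcal U_I$ be the set of units in block $I$. Relative to independent draws from $\nu$, their responses have density
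$$F_I(a)=E_\zeta\prod_{u\in\mathcal U_I}\{1+a_u\vartheta(y_u)\},$$
with $a=f$ under $P_1$ and $a=f^\circ$ under $P_0$. Therefore
$$E_0(R^2\mid\mathcal A)=\prod_I(1+\chi_I^2),\qquad
\chi_I^2=E_\nu\frac{\{F_I(f)-F_I(f^\circ)\}^2}{F_I(f^\circ)}.$$
By Bernstein's inequality, the largest number of units in a block is $n_*=O_p(CJ/K)$. Hence $\rho^2n_*=O_p(J\sqrt{d/K})=o_p(1)$. Pair $\zeta$ with $-\zeta$ and use the inequality between arithmetic and geometric means. This gives
$$F_I(f^\circ)\ge E_\zeta\prod_{u\in\mathcal U_I}\{1-(f_u^\circ)^2\vartheta(y_u)^2\}^{1/2}\ge\exp(-c\rho^2n_*)=1-o_p(1),$$
uniformly in $I$ and in the responses. Here and below, $c$ is a constant.

Expand the products in the numerator over subsets $U\subseteq\mathcal U_I$. Different subsets give orthogonal terms, because $\vartheta$ has mean zero under $\nu$. Thus
\begin{equation}\label{chaos}
E_\nu\{F_I(f)-F_I(f^\circ)\}^2=\sum_{U\subseteq\mathcal U_I}E\big(X_I^{|U|}\big)\Big(\prod_{u\in U}f_u-\prod_{u\in U}f_u^\circ\Big)^2.
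\end{equation}
Here $X_I=\rho^2\zeta^T(\diag\nu-\nu\nu^T)\zeta'$, all vectors are restricted to $I$, and $\zeta'$ is an independent copy of $\zeta$. This variable is symmetric, so subsets of odd size contribute nothing. Since $0\preceq\diag\nu-\nu\nu^T\preceq\diag\nu$, we have $|X_I|\le\rho^2$ and $EX_I^2\le\rho^4\sum_{k\in I}\nu_k^2$.

\emph{Subsets of size four or more.} The scores are bounded and $|f_u-f_u^\circ|\lesssim w_u$. By telescoping, the squared difference in (\ref{chaos}) is at most $c^{|U|}\sum_{u\in U}w_u$. Summed over all blocks, these subsets contribute at most
$$\sum_{j\ge4}(c\rho^2)^jn_*^{j-1}\sum_uw_u=O_p\{\rho^8(CJ/K)^3W\}=O_p(J^3d/K)=o_p(1).$$

\emph{Subsets of size two.} These contribute at most
$$V=\rho^4\sum_{u<u'}(f_uf_{u'}-f_u^\circ f_{u'}^\circ)^2\sum_I\ind_{\{u,u'\in\mathcal U_I\}}\sum_{k\in I}\nu_k^2.$$
The sum over $I$ lies in $[0,1]$ and has mean $|\pi|^2$ given the skeleton. Clusters are independent, and the corrections for pairs within a cluster total $O(W)$. Hence
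$$EV=\tfrac12\rho^4|\pi|^2\big\{N^2-2\ip f{f^\circ}^2+\ip{f^\circ}{f^\circ}^2+O(W)\big\}.$$
Now $\ip f{f^\circ}=\ip{f^\circ}{f^\circ}=N(1-1/d)$, and
$$1-(1-1/d)^2=1/D^2.$$
Since $N^2/D^2\asymp CW$, we obtain $EV\to\mu'^2$. To bound the variance, group the terms of $V$ by pairs of clusters. Each group is nonnegative, is $O(\rho^4)$, and is independent of all but $O(C)$ others. The variance of $V$ is thus $O(C\rho^4EV)=O(K/W)\to0$.

We have shown that $\sum_I\chi_I^2\le\mu'^2+o_p(1)$. Lemma \ref{lem:second} gives $\limsup\Pow(r)\le\Phi(\mu'-z)$. Letting $\eta\to0$ completes the proof of (a).

For (b), suppose the ratio tends to zero. By passing to subsequences, we may assume either $d=o(K)$ or $K\lesssim d$. In the first case $\tau/D\to0$, and (a) applies. In the second case $WKr^2\to0$. Choose one $\theta$ with $|\theta|=r$ and $\max_k|\theta_k|\lesssim r/\sqrt K=o(1/K)$. Given the skeleton, the likelihood ratio of $P_{f,\theta}$ to $P_{f^\circ,\theta}$ has second moment at most
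$$\prod_u(1+cw_u^2Kr^2)=1+o_p(1).$$
The total variation distance between the two laws tends to zero, so $\limsup\Pow(r)\le\alpha$. The constant test attains $\alpha$.
\end{pf}

\section{Directional and Localized Alternatives}\label{sec:other}

The cost of protection depends on how much is known about the alternative. Let $\phi_1,\ldots,\phi_L$ be known functions on the cells that are centered and orthonormal under $\pi$. Consider the $L$ alternatives $P_{f,\theta}$ with $\theta_k=r\pi_k\phi_l(k)$, for $l=1,\ldots,L$.

\begin{proposition}\label{prop:other}
Suppose that Conditions \ref{c1} and \ref{c2} hold, that $W\ge C/B$, and that $K\log K=o(C)$.

\noindent
(a) If $L=1$ and $r\sqrt{N/d}\to\mu\in(0,\infty)$, then the greatest power of a design-valid test tends to $\Phi(\mu-z)$.

\noindent
(b) Suppose that there is one stratum, that $L\to\infty$, and that $Nr^2/(2\log L)\to\tau_0\in(0,\infty)$. If $\tau_0>1$, some design-valid test has power tending to one, uniformly in $l$. If $\tau_0<1$, every test with level $\alpha$ at $\theta=0$ has smallest power at most $\alpha+o(1)$.
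\end{proposition}

In (a) the sample size is divided by exactly $d$. In (b) the threshold does not involve $d$, and it is the same with or without protection.

\begin{pf}
Condition \ref{c2} gives $\phi_l^2\le BK$. In both parts $Cr^2\lesssim\log K$, so $r\max_{k,l}|\phi_l(k)|\to0$.

\emph{A valid test for one direction.} For a function $\phi$ with $\phi^2\le BK$, put $V_i=\sum_{u\in i}e_u\phi(y_u)$, and define $\hat V_i$ using $\hat e$. Reject when $\sum_uw_u\ge C/(2B)$ and
$$\sum_i\hat V_i>z_C'\Big(\sum_i\hat V_i^2\Big)^{1/2}+\Big(\frac CK\Big)^{1/4}\Big\{\sqrt K+C^{-1/2}\Big|\sum_uw_u\phi(y_u)\Big|\Big\}.$$
Null laws with $W<C/(4B)$ are rejected with vanishing probability. For the others, $\hat p-p=O_p(C^{-1/2})$. Hence $\sum\hat V_i-\sum V_i$ is $O_p$ of the term in braces. As in Lemma \ref{lem:expand}(ii),
$$\Big(\sum\hat V_i^2\Big)^{1/2}=\Big(\sum EV_i^2\Big)^{1/2}+O_p(\sqrt K).$$
The sum $\sum V_i$ has mean zero and independent terms of size $O(\sqrt K)$. If its variance divided by $K$ diverges, Lindeberg's theorem applies. If that ratio is bounded, Chebyshev's inequality applies. As in the proof of Proposition \ref{prop:valid}, some $z_C'\to z$ makes the test design-valid for every such $\phi$.

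Under the alternative in direction $\phi$, the sum $\sum V_i$ has mean $r\ip ef$. Its variance and $\sum EV_i^2$ are both $\{1+o(1)\}\ip ee$. The margin is $O_p\{(CK)^{1/4}\}=o_p(\sqrt C)$. The power is therefore $\Phi(r\sqrt{N/d}-z)+o(1)$.

(a) Only the upper bound remains. Apply Lemma \ref{lem:second} to $P_0=P_{f^\circ,\theta}$ and $P_1=P_{f,\theta}$, with $X=\sum V_i/\ip ee^{1/2}$. Given the skeleton, the second moment of the likelihood ratio is at most
$$\exp\Big[\{1+o(1)\}\,r^2\beta^2\sum_ue_u^2\Big]=\exp(\mu^2)+o_p(1),$$
because $\beta^2\ip ee=N/d$.

(b) Let $\tau_0>1$, and choose $\eta>0$ with $(1-\eta)\tau_0>1$. We split the sample, as in \citet{cox75}. On a fraction $1-\eta$ of the clusters, compute $\hat f$ and select the $l$ that maximizes $\sum_u\hat f_u\phi_l(y_u)$. Since $\max_l|\sum_u\phi_l(y_u)|=O_p(\sqrt{CL}+Cr)$, replacing $\hat f$ by $f$ changes these sums by $O_p(\sqrt K)$, uniformly in $l$.

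With $f$ in place of $\hat f$, the sum for the true index is $(1-\eta)Nr+O_p(\sqrt N)$. Every other sum has mean zero, variance $\{1-\eta+o(1)\}N$, and cluster terms of size $O(\sqrt K)$. By Bernstein's inequality, their maximum is at most $\{1+o_p(1)\}\{2(1-\eta)N\log L\}^{1/2}$. The true index is thus selected with probability tending to one. Apply the test for the selected direction to the remaining clusters. It is design-valid by independence, and its power tends to one because $Nr^2\to\infty$ and $d$ is bounded.

Now let $\tau_0<\tau_1<1$. The likelihood ratios with respect to $\theta=0$ are $R_l=\prod_u\{1+rf_u\phi_l(y_u)\}$, and $E_0R_lR_{l'}=1$ for $l\ne l'$. Under alternative $l$, the variable $\log R_l$ has mean $\{\tau_0+o(1)\}\log L$ and variance $O(\log L)$. Hence $R_l'=R_l\ind_{\{R_l\le L^{\tau_1}\}}$ has null mean tending to one, uniformly in $l$. The average of the $R_l'$ has second moment at most $1+L^{\tau_1-1}$. It follows that $E_0|L^{-1}\sum_lR_l-1|\to0$. The average power is thus at most $\alpha+o(1)$.
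\end{pf}

\section{Comparison with Unweighted and Weighted Tests}\label{sec:compare}

We first confirm the benchmark of Section \ref{sec:iid}. Under $P_{f,\theta}$ the weights carry no information about $\theta$ once the rest of the data is given. For the purpose of bounding power they may therefore be replaced by ones, after enlarging $B$ if necessary. Then $D=1$ and $f^\circ=0$, and the upper bound in Theorem \ref{thm:main}(a) uses only the null law with iid responses. Hence no test that is valid for iid responses, including any ordinary permutation test, can guarantee more than $\Phi(\tau-z)+o(1)$. The test (\ref{test}) with unit weights attains this value.

The fully weighted statistic is $Q(e,e)$. With equally probable cells, it corresponds to a centered Rao--Scott statistic. Its mean under $P_{f,\theta}$ is $\ip ef^2|\theta|^2$. By the calculation in Lemma \ref{lem:power}, its standard deviation at $\theta=0$ is asymptotically $\sqrt2\,|\pi|\ip ee$. At $|\theta|=r$ its standardized shift is thus $\tau/d$. It needs $\sqrt{2d-1}$ times as many observations as $T$ to reach the same shift.

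The gain does not require the design to be exactly non-informative. Consider a law $P_{a,\theta}$ covered by the second part of Lemma \ref{lem:power}, with $|\theta|=r$, $\ip ae=\ip fe$ and $\ip af=\chi N$. The population difference is still $\theta$, but the unweighted sample shows a difference of $\chi\theta$. By that lemma, the standardized shift of $T$ is
$$\frac\tau D\cdot\frac{2\chi d-1}{2d-1}.$$
This exceeds $\tau/d$ exactly when $\chi>\chi_0=(1+\sqrt{2d-1})/(2d)$. Full weighting has the larger shift when the design hides more than a fraction $1-\chi_0$ of the difference. Table \ref{tab} evaluates these formulas.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|c|}
\hline
\textbf{Design effect} $d$ & 1.5 & 2 & 3 & 5 & 10\\ \hline\hline
Smallest cost $D$ & 1.06 & 1.15 & 1.34 & 1.67 & 2.29\\ \hline
Proposed test, $\Phi(\tau/D-z)$ & 0.87 & 0.81 & 0.70 & 0.54 & 0.36\\ \hline
Full weighting, $\Phi(\tau/d-z)$ & 0.62 & 0.43 & 0.25 & 0.14 & 0.09\\ \hline
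Break-even ratio $\chi_0$ & 0.80 & 0.68 & 0.54 & 0.40 & 0.27\\ \hline
\end{tabular}
\caption{Limiting formulas at $\alpha=0.05$ when the benchmark power is $0.90$. These are not simulation results.}\label{tab}
\end{table}

\section{Discussion}\label{sec:disc}

Whether the power spent on protection can be recovered depends on the alternative. For a one-sided test of one known contrast, Kish's factor is unavoidable. For an omnibus comparison over many cells, an estimated design effect reduces the cost to $d/\sqrt{2d-1}$, and no further reduction is possible under our conditions. This cost is $1+(d-1)^2/2+O\{(d-1)^3\}$ near $d=1$ and grows like $\sqrt{d/2}$. It depends on the design only through $d$, so protection against clustering and stratification adds nothing to it.

The test (\ref{test}) can miss a difference that the design conceals from the unweighted sample. One may guard against this by also rejecting when $\sum_uw_u\ge t$ and $Q(\hat e,\hat e)>t\hat s$. By (\ref{hoeff}) and (\ref{small}), $Q(\hat e,\hat e)=|m(e)|^2+O_p(s+\sqrt s\,|m(e)|)$. The extra rule therefore adds $o(1)$ to the size, which $z_C$ can absorb. It detects any alternative with $|m(e)|^2/(ts)\to\infty$ and $W/t\to\infty$.

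The optimality results are asymptotic. The level holds in finite samples, but $z_C$ is defined by a worst case that we have not computed. The margin $t\hat\Delta$ may be conservative at moderate sample sizes, and we have not studied it by simulation. Our proofs do not cover growing cluster sizes, sampling of clusters without replacement, or strata with a single cluster. We have also not determined the cost for differences of intermediate sparsity, which lie between Theorem \ref{thm:main} and Proposition \ref{prop:other}(b).

\end{document}
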